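# On the Values of Nodes in Zero-Sum Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the same zero-sum game $A$ be played along every edge of a directed graph. Daskalakis and Papadimitriou asked what it is about the graph, the position of a node, and the game that determines the node's equilibrium payoff. We show that payoff per edge depends exactly on the node's probabilistic bisimulation class and on a canonical reduced game, the *core* of $A$. We then prove a dichotomy covering every rational $A$. Either the values are given by a formula in the degrees of a node and of its neighbors, or $A$ is universal: its values on unweighted graphs of bounded degree encode all of linear programming, and are P-complete even to approximate. The two cases can be told apart in polynomial time. The same construction shows that the distributed complexity of reaching an $\epsilon$-equilibrium in zero-sum networks is $\Theta(\epsilon^{-1}\log n)$ rounds.

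## 1 Introduction

The minmax theorem assigns to each side of a zero-sum game a number, its value. Daskalakis and Papadimitriou [8], and earlier Bregman and Fokin [3], extended much of this theory to networks in which each edge is a zero-sum game and each node uses one strategy against all her neighbors. Equilibria of such networks can be found by linear programming. That algorithm does not explain why one node earns more than another. So [8] closes with a question: if the same game $A$ is played along every edge of a directed graph, which properties of the graph, of a node's position, and of $A$ determine her value? In this paper we answer it.

*Three Examples.* Consider the games

$$\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad \begin{pmatrix}2&1\\1&0\end{pmatrix},\qquad \begin{pmatrix}1&-1\\-0.99&1\end{pmatrix},$$

in which the tail of an edge picks the row and the head picks the column and pays. In the first, everybody can toss a fair coin, and all values are zero. In the second, a node chooses by comparing her outdegree with her indegree, so her value depends on her own degrees and on those of her neighbors. The third looks much like the first. But we shall see that *every linear program* can be written as a graph of bounded degree whose values under this game spell out an optimal solution.

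Our main result (Theorem 3) is that nothing lies between these behaviors: *for every rational zero-sum game, either the values can be read off the degrees of a node and her neighbors, or computing them is as hard as linear programming.* In the second case a value can depend on edges at distance $\Omega(n)$. Moreover, unless P = NC, it cannot be approximated by any index computable in NC, such as those based on degrees, distances or linear systems.

We also identify exactly which information the values use. Two nodes have the same value per edge in all games if and only if they are bisimilar for the random walk that records the directions of the edges it crosses (Theorem 1). Two games have the same values on all graphs if and only if they have the same *core* (Theorem 2).

The difficulty is that a reduction may choose only the graph. There are no weights and no private payoffs, and an action of $A$ may never be played, or be played only as part of a fixed mixture. The basic idea is that the condition "node $i$ strictly prefers action $i$, for every $i$" is linear in the graph and also linear in the game. Duality in the game yields bisimulation, and duality in the graph yields the core.

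Sections 2 and 3 treat positions and cores, and Section 4 proves the dichotomy. In Section 5 we determine how many rounds distributed learning needs (Theorem 4).

*Related work.* The theory of zero-sum networks was developed further in [4, 5]; in particular, equilibrium payoffs need not be unique [4]. We know of no earlier work on the question of [8]. In other network games, suitable smallness or monotonicity assumptions give centrality formulas [2] or decay of influence with distance [6, 14].

Several of our tools have relatives elsewhere. Probabilistic bisimulation is due to Larsen and Skou [13]. The easy half of Theorem 1 is a lumping argument of the kind used for linear programs in [9], and our passage from stochastic matrices to partitions follows the theory of fractional isomorphism [16]. Our cores are modeled on those of graphs [10] and of valued constraint languages [17], where duality is also used to obtain constants. Universality for linear programming is known for particular problems, such as two-commodity flow [11] and the local marginal polytope [15]. Using players as gates goes back to [7]. The upper bound in Theorem 4 is essentially known [1, 18]; our contribution there is the lower bound.

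*Definitions.* A *network* $G$ is a directed graph with no loops, no isolated nodes, and at most one edge between any two nodes. A *game* is a real $m\times m$ matrix $A$, and $A(x,y)=x^{\mathrm T}Ay$. A *profile* $x$ gives each node $u$ a distribution $x_u$ on $[m]$. Along an edge $u\to v$, node $v$ pays $A(x_u,x_v)$ to $u$. If $W$ is the adjacency matrix, the payoffs of the actions of $u$ form the vector

$$F_u(x)=\sum_v\left(W_{uv}A-W_{vu}A^{\mathrm T}\right)x_v .$$

The *payoff* of $u$ is $x_u\cdot F_u(x)$, and her *regret* is $\max F_u(x)-x_u\cdot F_u(x)$, where $\max$ denotes the largest entry. In an *$\epsilon$-equilibrium* all regrets are at most $\epsilon$, and in an *equilibrium* they vanish. An action has *margin* $\gamma$ at $u$ if its entry in $F_u(x)$ exceeds all others by at least $\gamma$. Inside proofs we apply the same definitions to *weighted networks*, where $W$ is any nonnegative matrix. Equilibria exist by Kakutani's theorem.

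Let $\mathcal V(G,A)$ be the set of equilibrium payoff vectors. If the payoff of $u$ is constant on this set, it is the *value* of $u$. The network is *determinate* if every node has a value. Stochastic matrices are nonnegative with unit row sums, and matrix inequalities are entrywise.

**Proposition 1.** *In every weighted network the following hold.*

*(a) $\sum_u\max F_u(x)\ge0$, with equality if and only if $x$ is an equilibrium.*

*(b) Let $x$ and $y$ agree outside a set $U$. Suppose that in $x$ each node of $U$ plays a pure action with margin $\gamma>0$. Then the total regret of $U$ in $y$ is at least $\gamma$ times the total probability that the nodes of $U$ put on other actions in $y$.*

*Proof.* For arbitrary real vectors $z_u$ we have $\sum_uz_u\cdot F_u(z)=0$, since each edge contributes two opposite terms. Taking $z=x$ shows that the sum in (a) is the total regret. Taking $z=x-y$ shows that the total regret in (b) is at least

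$$\sum_{u\in U}(x_u-y_u)\cdot F_u(y)=\sum_{u\in U}(x_u-y_u)\cdot F_u(x),$$

which gives the claim. ■

## 2 The Position of a Node

For a node $u$ of total degree $\deg u$ and a set of nodes $C$, let $p^+(u,C)$ be the number of edges from $u$ to $C$ divided by $\deg u$. Define $p^-(u,C)$ likewise, using the edges from $C$ to $u$.

**Definition 1 (Positions).** *A partition of the nodes is a* bisimulation *if, for every part $C$, the numbers $p^+(u,C)$ and $p^-(u,C)$ depend only on the part containing $u$. The parts of the coarsest bisimulation are the* positions *of the network.*

A partition is a bisimulation exactly when the functions constant on its parts form an invariant subspace of both matrices $p^\pm$. Intersections of invariant subspaces are invariant, so the coarsest bisimulation exists. It is found by repeatedly splitting parts that violate the definition. For example, a network in which indegrees equal outdegrees has a single position. To compare nodes of two networks, take the disjoint union.

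**Theorem 1.** *Let $G$ be a network.*

*(a) Every game has an equilibrium on $G$ in which nodes in the same position have the same payoff per edge.*

*(b) Some integer game has a unique equilibrium on $G$, in which nodes in different positions have different payoffs per edge.*

**Proof of Theorem 1:** We begin with the duality that drives the paper. Let $W$ and $A$ both be $k\times k$. Call the pair $(W,A)$ *strict* if, in the profile $e$ where node $i$ plays action $i$, every node's action has positive margin.

**Lemma 1.** *(a) Given $A$, either $(W,A)$ is strict for some positive integer matrix $W$, or there is a stochastic $M\ne I$ with $MA\ge AM^{\mathrm T}$.*

*(b) Given $W$, either $(W,A)$ is strict for some $A$, or there is a stochastic $M\neq I$ with $WM=M^{\mathrm T}W$.*

**Proof of Lemma 1:** Put $g_{ia}=F_i(e)_i-F_i(e)_a$. This is bilinear in $(W,A)$, and strictness means that $g_{ia}>0$ for all $a\ne i$. Since payoffs sum to zero, every stochastic $M$ satisfies

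$$\sum_{i,a}M_{ia}g_{ia}=\langle W,\;AM^{\mathrm T}-MA\rangle=\langle WM-M^{\mathrm T}W,\;A\rangle, \tag{1}$$

where $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

In (a), a strict $W\ge0$ can be perturbed and scaled to have positive integer entries. If there is none, separate the cone of attainable vectors $(g_{ia})_{a\ne i}$ from the open positive orthant. This gives multipliers $\lambda_{ia}\ge0$, not all zero, with $\sum\lambda_{ia}g_{ia}\le0$ for all $W\ge0$. After scaling, they are the off-diagonal entries of a stochastic $M\ne I$. As $g_{ii}=0$, (1) gives $MA\ge AM^{\mathrm T}$.

In (b) the same argument makes (1) nonpositive for all real $A$. Hence $WM=M^{\mathrm T}W$. ■

We recall a standard fact about Markov chains. For a stochastic $M$,

$$\Pi:=\lim_{T\to\infty}\frac1T\sum_{t=1}^TM^t=QR,\qquad RQ=I. \tag{2}$$

Here the rows of $R$ are the stationary distributions of the recurrent classes, and $Q_{is}$ is the probability that the chain started at $i$ ends in class $s$.

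Now let $W_{CD}$ be the number of edges of $G$ from position $C$ to position $D$. Let $w=(W+W^{\mathrm T})\mathbf 1$, so that $w_C$ is the total degree of $C$. For $u\in C$ we have $p^+(u,D)=W_{CD}/w_C$ and $p^-(u,D)=W_{DC}/w_C$. So a profile that is constant on positions satisfies

$$F_u(x)/\deg u=F_C(x)/w_C, \tag{3}$$

where the right side refers to the weighted network $W$. Any equilibrium of $W$ now proves (a).

For (b), suppose that $WM=M^{\mathrm T}W$ with $M$ stochastic. Iterating and averaging gives $W\Pi=\Pi^{\mathrm T}W$, and transposing gives $W^{\mathrm T}\Pi=\Pi^{\mathrm T}W^{\mathrm T}$. Hence $\Pi^{\mathrm T}w=w$. Since $w>0$, every state is recurrent, and the stationary distribution of each class is proportional to $w$. For classes $\mathcal K,\mathcal L$ and $C\in\mathcal K$, the identity $\Pi\mathbf 1_{\mathcal L}=\mathbf 1_{\mathcal L}$ then yields

$$\frac{(W\mathbf 1_{\mathcal L})_C}{w_C}=\frac{(\Pi^{\mathrm T}W\mathbf 1_{\mathcal L})_C}{w_C}=\frac{\sum_{D\in\mathcal K}(W\mathbf 1_{\mathcal L})_D}{\sum_{D\in\mathcal K}w_D},$$

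and the same holds for $W^{\mathrm T}$. Thus merging the positions within each class gives a bisimulation. The classes must therefore be singletons, and $M=I$.

By Lemma 1, the games $A$ with $(W,A)$ strict form a nonempty open cone. For each of them, (3) and Proposition 1(b) show that "play your position" is the unique equilibrium of $G$. The payoff per edge in position $C$ is the linear form

$$\ell_C(A)=\frac1{w_C}\sum_{D\ne C}\left(W_{CD}A_{CD}-W_{DC}A_{DC}\right).$$

If $W_{CD}>0$ for some $D\ne C$, then $\ell_C$ is the only form in which $A_{CD}$ has a positive coefficient. If $W_{DC}>0$, it is the only one in which $A_{DC}$ has a negative coefficient. At most one position has neither property, since two such positions could be merged. So the forms are distinct, and some integer point of the cone separates them all. ■

## 3 The Core of a Game

**Definition 2 (Cores).** *A $k\times k$ game $B$ is a* retract *of an $m\times m$ game $A$ if there are stochastic matrices $R$ and $Q$, of sizes $k\times m$ and $m\times k$, such that*

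$$B=RAR^{\mathrm T},\qquad AR^{\mathrm T}\le QB,\qquad RA\ge BQ^{\mathrm T}. \tag{4}$$

*A game $B$ is* rigid *if the only stochastic $M$ with $MB\ge BM^{\mathrm T}$ is the identity. A* core *of $A$ is a rigid retract of $A$.*

In words, the actions of a retract are mixed strategies of $A$. Against these, every action of $A$ has a substitute in the retract that does at least as well in both roles.

**Theorem 2.** *Every game has a core, unique up to renaming the actions. For a rational game it is rational and computable in polynomial time. Two games with the same core have the same equilibrium payoff vectors on every network. Two games with different cores have, on some network, no equilibrium payoff vector in common.*

**Proof of Theorem 2:** We first construct a core, and then show that it has the same payoffs.

**Lemma 2.** *Among the stochastic matrices $M$ with $MA\ge AM^{\mathrm T}$, take one of maximal support, and define $Q,R$ by (2). Then $B=RAR^{\mathrm T}$ is a core of $A$.*

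**Proof of Lemma 2:** These matrices form a polytope $\mathcal M$ containing $I$. By convexity, the support of $M$ contains that of every member of $\mathcal M$. Iterating $MA\ge AM^{\mathrm T}$ and averaging gives $\Pi A\ge A\Pi^{\mathrm T}$. Multiplying this by $R^{\mathrm T}$ on the right, or by $R$ on the left, and using $R\Pi=R$, gives the two inequalities of (4).

Suppose that $M'B\ge BM'^{\mathrm T}$ with $M'$ stochastic. Then

$$QM'RA\ \ge\ QM'BQ^{\mathrm T}\ \ge\ QBM'^{\mathrm T}Q^{\mathrm T}\ \ge\ AR^{\mathrm T}M'^{\mathrm T}Q^{\mathrm T},$$

so $QM'R\in\mathcal M$. If action $i$ lies in the recurrent class $s$, then row $i$ of $QM'R$ is $\sum_tM'_{st}R_t$. Its support lies in that of row $i$ of $M$, hence in class $s$. So $M'=I$. ■

For rational $A$, the matrix $M$ is found by linear programming, and $Q,R$ by solving linear systems.

**Lemma 3.** *If $B$ is a retract of $A$, then $\mathcal V(G,A)=\mathcal V(G,B)$ for all $G$.*

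**Proof of Lemma 3:** Let $x$ be a profile for $B$ and $y$ a profile for $A$. Applying $R^{\mathrm T}$ and $Q^{\mathrm T}$ node by node, (4) gives

$$F^A_u(R^{\mathrm T}x)\le QF^B_u(x),\qquad F^B_u(Q^{\mathrm T}y)\le RF^A_u(y).$$

So neither map increases any $\max F_u$. By Proposition 1(a), both send equilibria to equilibria and then preserve every $\max F_u$, which is the payoff of $u$. ■

We next explain how to remove weights. Let $W$ be a nonnegative integer matrix with no isolated node. Take $N$ large, and choose sets $\Sigma_{uv}$ of $W_{uv}$ integers strictly between $0$ and $N/2$. The *lift* of $W$ is the network with nodes $(u,t)$, $t\in\mathbb Z_N$, and edges $(u,t)\to(v,t+s)$ for $s\in\Sigma_{uv}$.

If $\bar x_u$ is the average of $x_{(u,t)}$ over $t$, then $F_u(\bar x)$ is the average of $F_{(u,t)}(x)$. The maximum of an average is at most the average of the maxima. So by Proposition 1(a), an equilibrium of the lift averages to an equilibrium of $W$, with the averaged payoffs.

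**Lemma 4.** *Let $A$ and $B$ be rigid, and suppose that $\mathcal V(G,A)\cap\mathcal V(G,B)\neq\emptyset$ for every network $G$. Then $A=B$ after renaming the actions.*

**Proof of Lemma 4:** By lifting and scaling, the hypothesis extends to rational weights. Let $A$ have $k$ actions and $B$ have $l$. By Lemma 1, fix a positive integer $W$ with $(W,A)$ strict.

Take finitely many pairs $(y,z)$ of positive rational vectors in $\mathbb R^k$. For each pair add a *probe* node to $W$, with an edge of weight $\delta y_i$ to node $i$ and an edge of weight $\delta z_i$ from node $i$. For small rational $\delta>0$, Proposition 1(b) shows that node $i$ plays action $i$ in every equilibrium for $A$. Take an equilibrium for $B$ whose payoffs are those of an equilibrium for $A$, and let the rows of $M$ be its strategies at nodes $1,\dots,k$. Comparing the payoffs of the probes gives

$$\max\left(Ay-A^{\mathrm T}z\right)=\max\left(BM^{\mathrm T}y-B^{\mathrm T}M^{\mathrm T}z\right). \tag{5}$$

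The stochastic $k\times l$ matrices form a compact set. So a single $M$ satisfies (5) for all positive rational pairs, and by continuity for all positive pairs.

The left side of (5) is the maximum of $k$ linear forms in $(y,z)$. By strictness, each is the unique maximum on a nonempty open set. These forms are therefore distinct, and each coincides with one of the $l$ forms on the right. Hence $k\le l$, and by symmetry $k=l$. Rename the actions of $B$ so that corresponding forms have the same index. Then $A=BM^{\mathrm T}$ and $A=MB$. Rigidity of $B$ gives $M=I$, so $A=B$. ■

Lemmas 3 and 4 give both the uniqueness of the core and the last two assertions of the theorem. ■

## 4 Main Result

A game $B$ is *additive* if $B_{ij}=a_i+b_j$ for some vectors $a,b$. Equivalently, $B(d,d')=0$ whenever the entries of $d$ and of $d'$ each sum to zero. We use linear programs in the following form.

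**Definition 3 (Saddle Problems).** *A* saddle problem *is a function $\Phi(\xi,\eta)=\xi^{\mathrm T}Z\eta+\alpha\cdot\xi+\beta\cdot\eta$ with integer coefficients and variables in $[-1,1]$. The variables $\xi_1,\dots,\xi_r$ maximize $\Phi$, and the variables $\eta_j$ minimize it. The* regret *of a variable is the most it can gain by moving alone. At a* saddle point *all regrets vanish.*

**Theorem 3.** *Let $A$ be a rational game with core $B$.*

*(a) Suppose that $B_{ij}=a_i+b_j$ is additive. On any network, let $i(u)$ maximize $\mathrm{out}(u)\,a_i-\mathrm{in}(u)\,b_i$. Then $\mathcal V(G,A)$ contains the vector*

$$v_u=\sum_{u\to u'}B_{i(u),i(u')}-\sum_{u'\to u}B_{i(u'),i(u)} .$$

*(b) Suppose that $B$ is not additive. Then there are constants $\Delta$, $\mu$ and $\nu\ne0$, and a logarithmic-space reduction from saddle problems $\Phi$ to networks $G$ of degree at most $\Delta$ with marked nodes $u_1,\dots,u_r$, such that*

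$$\{(v_{u_1},\dots,v_{u_r}):v\in\mathcal V(G,A)\}=\{\mu\mathbf 1+\nu\xi:(\xi,\eta)\text{ is a saddle point of }\Phi\}.$$

*If $\Phi$ has a unique saddle point, then $G$ is determinate. If $\Phi$ has $s$ variables and nonzero coefficients in all, with at most $L$ bits per coefficient, then $G$ has $O(s(L+\log s))$ nodes.*

**Proof of Theorem 3:** By Theorem 2 we may work with $B$. In case (a), the entry $F_u(x)_i$ equals $\mathrm{out}(u)a_i-\mathrm{in}(u)b_i$ plus a term independent of $i$. So the actions $i(u)$ form an equilibrium.

For (b), we first make $\Phi$ sparse, then find pairs of actions that can serve as variables, and finally build the network. From now on, constants depend only on $A$.

Suppose that a saddle problem $\Psi$ has *visible* variables $\xi,\eta$ and *hidden* variables $\xi',\eta'$. Suppose that the hidden variables have no linear terms, and that the matrix $\Gamma$ of their products with one another is invertible. Completing the product, we can write

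$$\Psi=\Phi(\xi,\eta)+(\xi'-J\xi)^{\mathrm T}\,\Gamma\,(\eta'-J'\eta),$$

where $(J\xi,J'\eta)$ is the point at which all hidden partial derivatives vanish. We say that $\Psi$ *implements* $\Phi$ if the coordinates of this point lie in $[-\frac12,\frac12]$ for all values of the visible variables. Here $\Phi$ may have fractional coefficients.

**Lemma 5.** *Let $\Psi$ implement $\Phi$. Wherever the hidden variables have total regret $\rho$, each visible partial derivative of $\Psi$ is within $\rho$ of that of $\Phi$. Dropping the hidden variables is a bijection between the saddle points of $\Psi$ and those of $\Phi$.*

**Proof of Lemma 5:** The hidden gradients are $g=\Gamma(\eta'-J'\eta)$ and $g'=\Gamma^{\mathrm T}(\xi'-J\xi)$. Since $(\xi'-J\xi)\cdot g=(\eta'-J'\eta)\cdot g'$,

$$\begin{aligned}\rho&=\|g\|_1+\|g'\|_1-\xi'\cdot g+\eta'\cdot g'\\&=\|g\|_1+\|g'\|_1-J\xi\cdot g+J'\eta\cdot g'\ \ge\ \tfrac12\left(\|g\|_1+\|g'\|_1\right).\end{aligned}$$

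The visible gradients of $\Psi-\Phi$ are $-J^{\mathrm T}g$ and $-J'^{\mathrm T}g'$, and the entries of $J,J'$ have magnitude at most $\frac12$. This proves the first claim. The second follows, since $\rho=0$ exactly when $\xi'=J\xi$ and $\eta'=J'\eta$. ■

Call a saddle problem *sparse* if each variable occurs in at most three products, the coefficients of the products lie in $\{-4,\dots,1\}$, and the linear coefficients lie in $\{-3,\dots,3\}$.

**Lemma 6.** *From $\Phi$ one can construct in logarithmic space a sparse problem with $O(s(L+\log s))$ variables whose saddle points project bijectively onto those of $\Phi$.*

**Proof of Lemma 6:** Add variables $\xi_0,\eta_0$, and write $\Phi=\tilde\xi^{\mathrm T}\tilde Z\tilde\eta$ at $\xi_0=\eta_0=1$. Build a layered graph with signed edges, and with indegrees and outdegrees at most two, in which the signed number of paths from row $i$ to column $j$ is $\tilde Z_{ij}$. To do so, fan out of each row by a binary tree, multiply by each nonzero entry through repeated doubling and adding, and fan into each column by a binary tree. This takes $O(L+\log s)$ layers of $O(s)$ vertices.

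The signed adjacency matrices between consecutive layers give $\tilde Z=Z_0Z_1\cdots Z_T$. With $\xi^0=\tilde\xi$, $\eta^{T+1}=\tilde\eta$ and hidden vectors $\xi^t,\eta^t$ for $1\le t\le T$, consider the sparse problem

$$3\xi_0-3\eta_0+\sum_{t=0}^T(\xi^t)^{\mathrm T}Z_t\,\eta^{t+1}-4\sum_{t=1}^T\xi^t\cdot\eta^t .$$

Its matrix $\Gamma$ is block triangular with diagonal blocks $-4I$. The hidden derivatives vanish when $\xi^t=\frac14Z_{t-1}^{\mathrm T}\xi^{t-1}$ and $\eta^t=\frac14Z_t\eta^{t+1}$, and these vectors have entries in $[-\frac12,\frac12]$. So the problem implements $3\xi_0-3\eta_0+4^{-T}\tilde\xi^{\mathrm T}\tilde Z\tilde\eta$.

The absolute row and column sums of $4^{-T}\tilde Z$ are at most $2$. Hence $\xi_0=\eta_0=1$ is strictly dominant, and what remains is a positive multiple of $\Phi$. Now apply Lemma 5. ■

For positive vectors $y,z$, put $f(y,z)=By-B^{\mathrm T}z$. This is the vector $F_u$ of a node with $y_a$ out-neighbors and $z_a$ in-neighbors playing each action $a$. Call two actions *adjacent* if, for some positive integer vectors $y,z$, they are exactly the maximizers of $f(y,z)$.

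**Lemma 7.** *There are adjacent pairs $(i,j)$ and $(i',j')$ such that $d=e_i-e_j$ and $d'=e_{i'}-e_{j'}$ satisfy $B(d,d')>0$.*

**Proof of Lemma 7:** By Lemma 1(a), each action is the unique maximizer of $f$ on a nonempty open set. So none of the linear forms $f_a$ is a convex combination of others, and in particular no three of them are collinear. Triple ties are thus confined to finitely many subspaces of codimension two.

A generic segment between the open sets of two actions avoids these subspaces. Wherever the maximizer changes along it, exactly two actions are maximal. As $B$ is rational, the same two are maximal at a nearby rational point, and hence at an integer point. So adjacency connects all the actions, and the differences of adjacent pairs span the vectors with sum zero. Since $B$ is not additive, $B(d,d')\ne0$ for two such differences. Exchange $i$ and $j$ if the sign is negative. ■

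**Lemma 8.** *For every sparse $\Phi$ there is a network $G$ of bounded degree and linear size, in which each variable is read from the strategies of two nodes, with the following properties for the game $B$.*

1. *In the reading of an $\epsilon$-equilibrium, every variable has regret $O(\epsilon)$. The readings of the equilibria are exactly the saddle points.*
2. *Each maximizing variable $\xi$ has a marked node whose payoff in every equilibrium is $\mu+\nu\xi$.*
3. *If the saddle point is unique, then $G$ is determinate.*

**Proof of Lemma 8:** We first remove negative products. In $4\Phi$, replace each term $-4t\,\xi\eta$ with $t>0$ by $t$ copies of

$$8\xi\eta'+16\xi'\eta'+8\xi'\eta=-4\xi\eta+16\left(\xi'+\tfrac\xi2\right)\left(\eta'+\tfrac\eta2\right),$$

each with its own hidden variables $\xi',\eta'$. The result $\Psi$ implements $4\Phi$. Give the old variables *size* 2 and the new ones size 4. Every product in $\Psi$ now has as its coefficient the product of the two sizes.

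Represent each variable by a *cloud* with that many nodes. For each product, draw all edges from the maximizing cloud to the minimizing cloud. With the pairs of Lemma 7, put

$$c=\tfrac12(e_i+e_j),\qquad c'=\tfrac12(e_{i'}+e_{j'}),\qquad \kappa=\tfrac14B(d,d')>0.$$

We intend maximizing nodes to play $c+\frac12\xi_ud$, and minimizing nodes to play $c'+\frac12\eta_ud'$. Accordingly, we read a variable as the average over its cloud of $d\cdot x_u$, or of $d'\cdot x_u$.

Let $(y^0,z^0)$ and $(y^1,z^1)$ witness the adjacency of the two pairs. Consider a cloud whose nodes each have $q$ neighbors in other clouds; $q$ is even and at most 48. Let $\alpha$ be the linear coefficient of its variable in $\Phi$, with $\alpha=0$ for new variables. Define integer vectors

$$\begin{aligned}y&=\lambda y^0-qc'+\alpha d', & z&=\lambda z^0 &&\text{for a maximizing cloud,}\\ y&=\lambda y^1, & z&=\lambda z^1-qc+\alpha d &&\text{for a minimizing cloud.}\end{aligned}$$

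Choose the integer constant $\lambda$ so large that $y$ and $z$ are positive, and so that in $f(y,z)$ both intended actions beat all others by at least $2+96\max|B_{ab}|$.

By Lemma 1(a), scaling and lifting, for every $K$ there is a network $H$ with a pure profile in which all margins are at least $K$ and each action is played by at least $K$ nodes. Take a constant $K$ that exceeds $1+8\max|B_{ab}|$ and every $y_a+z_a$. Give each cloud a private copy of $H$, whose nodes we call *anchors*. For each action $a$, draw edges from all nodes of the cloud to $y_a$ anchors with action $a$, and to all nodes of the cloud from $z_a$ other anchors with action $a$. This completes $G$.

Suppose first that the anchors play their actions and the cloud nodes use only their intended pairs. A maximizing node $u$ then has

$$F_u=\lambda f(y^0,z^0)+\tfrac12\Big(2\alpha+\sum_v\eta_v\Big)Bd',\qquad\text{so}\qquad \tfrac12d\cdot F_u=\kappa\Big(2\alpha+\sum_v\eta_v\Big),$$

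where $v$ ranges over her neighbors in other clouds. The last expression is the slope of her payoff in $\xi_u$. It equals $\kappa\,\partial\Psi/\partial\xi$ at the reading, divided by the size of her cloud. In the same way, a minimizing node has slope $-\kappa(2\alpha+\sum_v\xi_v)$. Consequently,

$$\kappa\cdot(\text{regret of a variable in }\Psi)=\text{total regret of its cloud}. \tag{6}$$

Each anchor has at most four edges outside $H$, so its margin is at least 1 whatever the cloud plays. Thus every saddle point is the reading of an equilibrium.

Conversely, take an $\epsilon$-equilibrium. Regrets of variables are bounded, so we may assume that $\epsilon$ is small. Proposition 1(b), applied to each copy of $H$, shows that anchors deviate with probability $O(\epsilon)$. At a cloud node both intended actions then beat the others by at least 1, so the others also have probability $O(\epsilon)$. Removing all these deviations changes each reading and each regret by $O(\epsilon)$, because degrees are bounded. By (6), all regrets in $\Psi$ are $O(\epsilon)$. Applying Lemma 5 to each hidden pair, the same is true in $\Phi$. Together with the case $\epsilon=0$, this proves property 1.

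Since $B(d,d')\ne0$, we can fix an action $a$ with $\nu:=-B(d,e_a)\ne0$. Mark an anchor with action $a$ that receives edges from the cloud of $\xi$. Its payoff is a constant minus $B(2c+\xi d,e_a)$, which proves property 2.

Finally, each node is joined in the same way to all nodes of any one cloud. So in equilibrium every $F_u$, and hence every payoff, is a function of the saddle point of $\Psi$. With Lemma 5 this proves property 3. ■

The construction in Lemma 8 is a local replacement, so it takes logarithmic space. Lemmas 6 and 8 together prove (b). ■

**Corollary 1.** *Let $A$ be a rational game whose core is not additive. The following hold on networks of bounded degree.*

1. *Finding an optimal solution of a linear program reduces to finding an equilibrium payoff vector.*
2. *Up to scaling and translation, every rational polytope is a coordinate projection of some $\mathcal V(G,A)$.*
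3. *It is P-complete to distinguish the value $\mu+\nu$ from the value $\mu-\nu$, even in determinate networks.*
4. *For arbitrarily large $n$ there are two determinate $n$-node networks in which a node $u$ has these two values, although they differ only in $O(1)$ edges at distance $\Omega(n)$ from $u$.*

*Proof.* (1) If $\max\{c\cdot x:Dx\le b,\ x\ge0\}$ has integer data and a finite optimum, then it has optimal primal and dual solutions with entries below an integer $N$ of polynomial length. Substitute $x=N(\mathbf 1+\xi)$ and $y=N(\mathbf 1+\eta)$ in the Lagrangian $c\cdot x+y\cdot(b-Dx)$. Violated constraints are then penalized at rate $2N$, which exceeds the optimal multipliers. So $x$ is optimal at every saddle point.

(2) For a nonempty polytope $\{\xi:D\xi\le b\}$ inside the cube, take $\Phi=(\mathbf 1+\eta)\cdot(b-D\xi)$ and drop the constant term.

(3) Membership in P follows from [8]. For hardness we evaluate a circuit of NAND gates [12]. Number its inputs and gates $1,\dots,r$ in topological order, and encode truth values by $\pm1$. Put

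$$\Phi=\sum_g16^{r-g}\,\xi_g\,(4\theta_g-\eta_g),$$

where $\theta_g$ is the given truth value if $g$ is an input, and $\theta_g=1-\eta_a-\eta_b$ if $g$ is a gate reading $a$ and $b$. Suppose that at a saddle point all earlier variables are correct. Then $|\theta_g|\ge1$, so $\xi_g$ is the sign of $\theta_g$, which is correct. Later gates contribute at most $\frac8{15}16^{r-g}$ in magnitude to $\partial\Phi/\partial\eta_g$, so $\eta_g=\xi_g$. Hence the saddle point is unique and evaluates the circuit.

(4) Define the *wire* of length $\ell$ between $\xi$ and $\eta$ as

$$-\xi\eta'_1-2\sum_{t=1}^{\ell}\xi'_t\eta'_t-2\sum_{t=1}^{\ell-1}\xi'_t\eta'_{t+1}-\xi'_\ell\,\eta. \tag{7}$$

Its hidden derivatives vanish at $\xi'_t=(-1)^t\xi/2$ and $\eta'_t=(-1)^{\ell+1-t}\eta/2$. So it implements $(-1)^{\ell+1}\xi\eta/2$. Take $\ell$ odd and add the term $-2\sigma\eta$, with $\sigma=\pm1$. The unique saddle point has $\xi=\eta=\sigma$. Both problems are sparse, and their networks in Lemma 8 differ only between the cloud of $\eta$ and its anchors. ■

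It remains to see which games fall on which side.

**Proposition 2.** *The core of $A$ has a single action if and only if some strategy is minmax for both players. Outside a set of matrices of lower dimension, the core is additive only when $A$ has a pure saddle point on its diagonal.*

*Proof.* For $k=1$, with $R=p^{\mathrm T}$ and $B=(v)$, the inequalities (4) read $Ap\le v\mathbf 1\le A^{\mathrm T}p$. This is the first claim.

Suppose that the core in Lemma 2 is additive. Let $s$ maximize $a_s$ and let $t$ minimize $b_t$. By (4), the rows $p=R_s$ and $q=R_t$ are minmax strategies of $A$. If $S$ and $T$ are their supports, then $Aq$ is constant on $S$ and $A^{\mathrm T}p$ is constant on $T$. These are $|S|+|T|-2$ independent linear conditions on the block $S\times T$.

If $s=t$, then $p=q$ has only $|S|-1$ parameters. So such matrices have lower dimension, unless $|S|=1$, which gives a diagonal saddle point. If $s\ne t$, the supports are disjoint and $(p,q)$ has $|S|+|T|-2$ parameters. Additivity imposes the further condition $A(p-q,p-q)=0$. It involves entries outside the block, so the dimension is again lower. ■

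In particular, a $2\times2$ game is universal unless it is additive or its two players share a minmax strategy. In the third game of the introduction, the minmax strategies give the first action probabilities $199/399$ and $200/399$. So that game is rigid and universal.

## 5 Distributed Learning

With multiplicative weights, the bound of [8] guarantees an $\epsilon$-equilibrium after $O(n^2/\epsilon^2)$ rounds on networks of bounded degree. Regularized dynamics reduce the dependence on $n$ to a logarithm [1]. We show that no form of learning does better.

**Definition 4 (Distributed Algorithms).** *In each round, every node may send arbitrary messages to her neighbors. Nodes have identifiers, shared randomness and unlimited computing power, and they know $A$, $n$ and $\epsilon$. At the end each node outputs a mixed strategy, and the resulting profile must be an $\epsilon$-equilibrium with probability at least $2/3$.*

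This covers every learning rule in which a node responds to her own payoffs or to her neighbors' play.

**Theorem 4.** *Let $A$ be a rigid rational game that is not additive. There are constants $\Delta$ and $\epsilon_0>0$ such that, for $n^{-1/2}\le\epsilon\le\epsilon_0$, computing an $\epsilon$-equilibrium on $n$-node networks of degree at most $\Delta$ takes $\Theta(\epsilon^{-1}\log n)$ rounds.*

*Proof.* For the lower bound, the plan is to carry a signal over distance $1/\epsilon$ with a wire, restore it by combining two copies, and repeat $\Omega(\log n)$ times.

Let $C\epsilon$ be the regret bound of Lemma 8, and put $\ell+1=\lfloor1/(100C\epsilon)\rfloor$. Take a complete binary tree of height $h$ with a variable at each vertex, maximizing at even depths and minimizing at odd depths. Join each parent to each child by a wire (7) of length $\ell$ or $\ell+1$. Choose the parity so that the implemented term rewards the parent for agreeing with the child. Fix $\sigma=\pm1$, and add to the objective of each leaf $2\sigma$ times its own variable. The problem is sparse. Let $G_\sigma$ be its network.

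Consider the reading of an $\epsilon$-equilibrium of $G_\sigma$. The hidden variables of a wire have total regret at most $2(\ell+1)C\epsilon\le0.02$. By Lemma 5, the slope of an internal tree variable's own objective is within $0.06$ of

$$\tfrac12(\text{sum of its children})-\tfrac12(\text{its parent}).$$

For a leaf the first term is replaced by $2\sigma$, and for the root the second term is absent.

We claim that every tree variable $\zeta$ has $\sigma\zeta\ge0.9$. Indeed, if $\zeta$ is a leaf, or if the claim holds for its children, then $\sigma$ times its slope is at least $0.9-0.5-0.06>0.3$. Its regret is therefore at least $0.3(1-\sigma\zeta)$. That regret is at most $C\epsilon\le0.01$, so the claim follows by induction.

Thus the two nodes representing the root reveal $\sigma$. But $G_{+1}$ and $G_{-1}$ have the same nodes, and differ only at distance at least $h\ell$ from these two. With fewer than $h\ell$ rounds, their outputs have the same joint distribution in both networks, so the algorithm cannot succeed on both with probability $2/3$. The networks have $O(\ell2^h)$ nodes. We can therefore take $h=\log_2(\epsilon n)-O(1)=\Omega(\log n)$, and pad to $n$ nodes with a separate directed cycle.

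For completeness we include the upper bound, which holds for every game. The map $g(x)=\epsilon x-F(x)$ is $\epsilon$-strongly monotone and $\Lambda$-Lipschitz in the Euclidean norm, for a constant $\Lambda\ge2$. Let $x^*$ be the profile with $g(x^*)\cdot(x-x^*)\ge0$ for all profiles $x$. Every regret at $x^*$ is at most $\epsilon$.

Let $P$ be the projection onto profiles, and let $\gamma=1/(2\Lambda)$. The extragradient step $y=P(x-\gamma g(x))$, $x^+=P(x-\gamma g(y))$ takes two rounds. It satisfies the standard inequality (see [18])

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac34\|x-y\|^2-2\gamma\epsilon\|y-x^*\|^2\le(1-\gamma\epsilon)\|x-x^*\|^2 .$$

Initially $\|x-x^*\|^2\le2n$. After $O(\epsilon^{-1}\log(n/\epsilon))$ steps the distance is at most $\epsilon$, and all regrets are $O(\epsilon)$. Rescaling $\epsilon$ finishes the proof. ■

## 6 Discussion

The value of a node is her degree times a function of her position and of the core of the game. Neither argument of this function can be made coarser. For each rational core, the function is either a formula in nearby degrees or as hard as linear programming.

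Some questions remain. The degree bound $\Delta$ in Theorem 3 depends on the game, and the classification for a prescribed bound, say three, may have intermediate cases. The same may be true for trees or planar networks, since our networks are neither.

Finally, the lower bound of Theorem 4 is proved only for rigid games. Passing to the core does not increase the sum of the regrets, but it may move regret from one node to another. So Lemma 3 does not transfer the bound to all games with a non-additive core, and we do not know whether it holds for all of them.

## References

1. R. Ao, S. Cen and Y. Chi. Asynchronous Gradient Play in Zero-Sum Multi-agent Games. *ICLR*, 2023.
2. C. Ballester, A. Calvó-Armengol and Y. Zenou. Who's Who in Networks. Wanted: The Key Player. *Econometrica*, 74(5), 2006.
3. L. M. Bregman and I. N. Fokin. On Separable Non-Cooperative Zero-Sum Games. *Optimization*, 44(1):69–84, 1998.
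4. Y. Cai, O. Candogan, C. Daskalakis and C. H. Papadimitriou. Zero-Sum Polymatrix Games: A Generalization of Minmax. *Mathematics of Operations Research*, 41(2), 2016.
5. Y. Cai and C. Daskalakis. On Minmax Theorems for Multiplayer Games. *SODA*, 2011.
6. M. Cirant and D. F. Redaelli. On the Unimportance of Distant Players in Sparse Stochastic Differential Network Games. arXiv:2604.27157, 2026.
7. C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou. The Complexity of Computing a Nash Equilibrium. *SIAM Journal on Computing*, 39(1), 2009.
8. C. Daskalakis and C. H. Papadimitriou. On a Network Generalization of the Minmax Theorem. *ICALP*, 2009.
9. M. Grohe, K. Kersting, M. Mladenov and E. Selman. Dimension Reduction via Colour Refinement. *ESA*, 2014.
10. P. Hell and J. Nešetřil. The Core of a Graph. *Discrete Mathematics*, 109, 1992.
11. A. Itai. Two-Commodity Flow. *Journal of the ACM*, 25(4), 1978.
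12. R. E. Ladner. The Circuit Value Problem Is Log Space Complete for P. *SIGACT News*, 7(1), 1975.
13. K. G. Larsen and A. Skou. Bisimulation through Probabilistic Testing. *Information and Computation*, 94(1), 1991.
14. E. Neuman and S. Tuschmann. Stochastic Games on Large Sparse Graphs. arXiv:2602.15557, 2026.
15. D. Průša and T. Werner. Universality of the Local Marginal Polytope. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 37(4), 2015.
16. M. V. Ramana, E. R. Scheinerman and D. Ullman. Fractional Isomorphism of Graphs. *Discrete Mathematics*, 132, 1994.
17. J. Thapper and S. Živný. The Complexity of Finite-Valued CSPs. *Journal of the ACM*, 63(4), 2016.
18. P. Tseng. On Linear Convergence of Iterative Methods for the Variational Inequality Problem. *Journal of Computational and Applied Mathematics*, 60, 1995.
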